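# A Fixed Partition Limits the Speedup of Asynchronous Greedy Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous greedy coordinate descent (Asy-GCD) splits the variables once into $n$ equal blocks and repeatedly updates the best coordinate of a random block. We ask whether a well-chosen partition preserves the rate of serial greedy descent. We consider smooth convex unconstrained problems whose quadratic growth in the $\ell_1$ and $\ell_2$ norms is measured by a condition number $K$. On these problems the serial method reaches relative error $\varepsilon$ in $O(K\log(1/\varepsilon))$ updates.

For large $n$, small $\varepsilon$, and $K$ sufficiently large in terms of $n$, we show that the worst-case number of updates of Asy-GCD, over all dimensions, is $K\min\{\varepsilon^{-3},n\}$ up to a factor $O(\log(1/\varepsilon))$. This holds without delays, and with the partition and a constant steplength in $(0,1/L_{\max}]$ chosen optimally for each problem. An explicit example with $n(n+1)$ variables loses the full factor $n$ at high accuracy. Redrawing the partition $O(\log(1/\varepsilon))$ times restores the serial bound.

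## 1 Introduction

Greedy coordinate descent (GCD) can need far fewer updates than random coordinate descent, because its rate is governed by the $\ell_1$ geometry of the objective [2]. You et al. [1] parallelize it by fixing a partition of the coordinates into $n$ blocks and letting each worker act greedily inside a random block. When the gradient is maintained in memory, as in their kernel SVM solver, an update costs about the same in both methods. The speedup over serial GCD then depends on how many extra updates Asy-GCD needs.

Extra updates can come from stale reads or from the partition. The analysis in [1] focuses on the first cause, and we study the second. A *given* partition is easy to defeat by placing all the difficult coordinates in one block. We instead fix the problem first, and let the algorithm choose its partition with full knowledge of the objective and the starting point.

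Our contributions, all for smooth convex unconstrained problems with the growth condition (2) below, are as follows.

- We give an explicit function on which every partition into $n\geqslant50$ equal blocks needs $\Omega(nK\log(1/\varepsilon))$ updates for $\varepsilon\leqslant n^{-4}$, with no delays. At unit time per update, $n$ workers then gain only a constant factor over serial GCD.
- We show that the loss can begin much earlier. For large $n$, and in very high dimension with very large $K$, the relative error under every such partition stays above order $(K/k)^{1/3}$ from $k=K$ to $k=\Theta(nK)$ updates.
- We prove that a random partition attains this exponent in the limit of small steps, with delays up to order $\sqrt nL_{\max}/L_{\rm res}$. Redrawing it every $O(K)$ updates recovers the serial bound.

Section 2 reviews related work, Section 3 states the results, and Section 4 concludes. All proofs are in the appendix.

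## 2 Related Work

**Greedy coordinate descent.** Nutini et al. [2] bound the rate of GCD through strong convexity in $\ell_1$, and Karimireddy et al. [3] treat composite problems. This type of bound is our benchmark.

**Asynchronous coordinate descent.** Liu and Wright [4] analyze random selection with inconsistent reads. Cheung, Cole and Tao [5] determine the order of the delay that permits linear speedup. For Asy-GCD, Theorem 2 of [1] states a linear rate in terms of a Euclidean error bound. We do not rely on that theorem, whose proof replaces $1/N$ by $1/n$ in front of a negative term.

**Greedy selection with blocks.** Scherrer et al. [6] cluster features to reduce interference between parallel greedy updates. Fang et al. [7] combine random and greedy selection through a partition. The closest analyses are those of Lu and Mazumder [8] and Costantini et al. [9], who obtain upper bounds in norms that depend on the blocks. We use the norm of [9]. We know of no earlier lower bound that separates every partition from serial GCD when random splitting initially loses nothing. Mendler-Dünner and Lucchi [10] show a benefit of repartitioning for a different method, block-diagonal preconditioning.

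**Power laws for greedy methods.** Our upper bound adapts an argument of DeVore and Temlyakov [11] for matching pursuit. A similar argument appears for boosting in [12]. Klusowski and Siegel [13] determine the sharp exponent of matching pursuit. In their examples the serial greedy method is itself slow, whereas in ours it converges linearly at rate $1-\Omega(1/K)$.

## 3 Asy-GCD with a Fixed Partition

We minimize $f$ over $\mathbb R^N$, where $N=nm$. A *partition* always consists of $n$ blocks $S_1,\dots,S_n$ of size $m$. We write $\|\cdot\|$ for the Euclidean norm, $x^*$ for the minimizer, $f^*=f(x^*)$, and $\Delta=f(x_0)-f^*$.

At iteration $k$, Asy-GCD draws a uniform block index $b_k$ and sets

$$
i_k\in\arg\max_{i\in S_{b_k}}|\nabla_if(\hat x_k)|,\qquad x_{k+1}=x_k-\gamma\nabla_{i_k}f(\hat x_k)e_{i_k}.\tag{1}
$$

Here $\hat x_k$ is the possibly stale point read by the worker. We scale $f$ so that the coordinate Lipschitz bound $L_{\max}$ equals $1$. The steplength of [1] is then $\gamma=1/3$.

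**Assumption 1.**

1. *(Smoothness)* $f$ is convex and differentiable. For all $x,i,t$ we have $|\nabla_if(x+te_i)-\nabla_if(x)|\leqslant|t|$ and $\|\nabla f(x+te_i)-\nabla f(x)\|\leqslant L_{\rm res}|t|$, where $L_{\rm res}\geqslant1$.
2. *(Growth)* For all $x$,
$$
f(x)-f^*\geqslant\frac{\|x-x^*\|_1^2+n\|x-x^*\|^2}{2K}.\tag{2}
$$
3. *(Delays)* $\hat x_k=x_k-\sum_{j\in J(k)}(x_{j+1}-x_j)$, where $J(k)$ is a subset of the last $T$ iterations. The index $b_k$ is independent of the partition, the earlier iterations and $J(k)$.

By convexity, (2) gives $f(x)-f^*\leqslant2K\|\nabla f(x)\|_\infty^2$. Serial GCD with unit steps therefore contracts the error by $1-1/(4K)$ per update.

The Euclidean term in (2) excludes a trivial obstruction, namely a single slow coordinate, whose block is visited only once in $n$ iterations on average. If $f$ has growth moduli $\mu_1$ and $\mu_2$ in the two norms, then (2) holds with $K=1/\mu_1+n/\mu_2$. Thus $K$ is within a factor two of the serial condition number $1/\mu_1$ whenever $n\leqslant\mu_2/\mu_1$.

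### 3.1 Lower bounds

**Theorem 1 (Loss of a factor $n$).** *Let $n\geqslant50$, $m>n$ and $K\geqslant2000nN$. There are an explicit $f$, satisfying parts 1 and 2 of Assumption 1 with $L_{\rm res}=1$, and a point $x_0\neq x^*$ with the following property. For every partition and every $\gamma\in(0,1]$, iteration (1) with $T=0$ satisfies*

$$
\mathbb Ef(x_k)-f^*\geqslant\frac1{144n^2}\left(1-\frac{16\gamma}{nK}\right)^{2k}\Delta\qquad\text{for all }k.
$$

In this example one coordinate keeps its block busy while the other blocks finish. The remaining error then lies in that block, whichever coordinates it contains.

**Theorem 2 (Power law).** *There are absolute constants $c>0$ and $n_0$ such that the following holds for each $n\geqslant n_0$ and a suitable $m=m(n)$. For every $T$ and every $K\geqslant K_0(n,T)$, there are $f$ satisfying parts 1 and 2 of Assumption 1 with $L_{\rm res}=1$, and $x_0\ne x^*$, with the following property. For every partition, every $\gamma\in(0,1]$, any delays bounded by $T$ and any tie-breaking, with probability at least $1/2$,*

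$$
f(x_k)-f^*\geqslant c\left(1+\frac{\gamma k}K\right)^{-1/3}\Delta\qquad\text{for all }k\leqslant\frac{cnK}\gamma.
$$

The difficulty is that $f$ must be convex and fixed before the partition. We build it so that the first iterations test which coordinates share a block and store the answer in the iterate. The stored answer then steers the gradient into a single block.

### 3.2 Upper bounds

**Theorem 3 (Convergence).** *Under Assumption 1, suppose that*

$$
\eta:=\frac\gamma2+\frac{3\gamma TL_{\rm res}}{\sqrt n}\leqslant\frac14,\qquad\text{and let}\qquad p:=1+\frac2{1-\eta}.
$$

*(a) For every partition, $\mathbb Ef(x_k)-f^*\leqslant\left(1-\frac{\gamma}{4nK}\right)^k\Delta$.*

*(b) For a uniformly random partition, drawn once, $\mathbb Ef(x_k)-f^*\leqslant\left(1+\frac{\gamma k}{4K}\right)^{-1/p}\Delta$.*

Part (a) is a routine extension of known bounds. In part (b), $p\to3$ as $\gamma\to0$, which matches Theorem 2. The parameters of [1], namely $\gamma=1/3$ and $T(T+1)\leqslant\sqrt n/(4\mathrm eL_{\rm res})$, give $p<3.55$.

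To combine the results, take $T=0$ and break ties by index. For a given problem, consider the least $k$ at which some partition and some $\gamma\in(0,1]$ achieve $\mathbb Ef(x_k)-f^*\leqslant\varepsilon\Delta$. Let $k^*(n,K,\varepsilon)$ be its supremum over all $m$, $f$ and $x_0$ satisfying Assumption 1.

**Corollary 1 (Best fixed partition).** *There are absolute constants $c_1,C_1,\varepsilon_0>0$ such that, for all large $n$, all $K$ sufficiently large in terms of $n$, and all $\varepsilon\leqslant\varepsilon_0$,*

$$
c_1K\min\{\varepsilon^{-3},n\}\leqslant k^*(n,K,\varepsilon)\leqslant C_1K\min\{\varepsilon^{-3},n\}\log(1/\varepsilon).
$$

*If also $\varepsilon\leqslant n^{-4}$, then $k^*=\Theta(nK\log(1/\varepsilon))$.*

**Corollary 2 (Repartitioning).** *Under the conditions of Theorem 3, synchronize the workers and draw a new uniform partition every $\lceil48K/\gamma\rceil$ updates. The expected error at least halves in each period. Hence $\lceil\log_2(1/\varepsilon)\rceil$ partitions and $O(\gamma^{-1}K\log(1/\varepsilon))$ updates suffice for $\varepsilon\leqslant1/2$.*

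## 4 Conclusions

A random partition matches the serial greedy bound for the first halving of the error. In the worst case, no fixed partition continues to do so, however it is chosen. Occasional repartitioning removes the loss.

Our results concern equal blocks and constant steps. The hard functions are not quadratic, so the lower bounds make no claim about kernel SVM or exact line search. Theorem 2 uses a dimension exponential in a polynomial of $n$, and we do not quantify $K_0$. For $\gamma=1/3$ we place the exponent between $3$ and $3.55$ without determining it.

## A Appendix

We write $t_+=\max\{t,0\}$, $t_-=\max\{-t,0\}$ and $\nu(x)=(\|x\|_1^2+n\|x\|^2)^{1/2}$. The function $\nu$ is a norm. Other notation is local to each theorem.

### Proof to Theorem 1

*Proof.* Write $x_{(i)}$ for the $i$th coordinate of $x$. Let $A=K/4$, $w_1=\sqrt n$, $w_i=1$ for $i\geqslant2$, and $\Psi(x)=\sum_iw_i|x_{(i)}|$. Define

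$$
f(x)=\min_u\left\{\frac14\|x-u\|^2+\frac{\Psi(u)^2}{2A}\right\}+\frac n{2A}\sum_{i\geqslant2}x_{(i)}^2,\qquad x_0=(3m\sqrt n,1,\dots,1).
$$

The first term is a Moreau envelope. Thus $f$ is convex, its gradient has Lipschitz constant at most $1/2+n/A\leqslant2/3$, and $x^*=0$, $f^*=0$.

Since $\sum_iw_i^2\leqslant2N$, the first term is at least $\Psi(x)^2/(8N+2A)\geqslant\Psi(x)^2/(4A)$. Also $2\Psi(x)^2\geqslant\|x\|_1^2+nx_{(1)}^2$, so (2) holds. Since $\Psi(x_0)\leqslant4N$, we have $\Delta\leqslant9N^2/A$.

For $x\geqslant0$, the minimizing $u$ has coordinates $(x_{(i)}-2w_i\lambda)_+$, where $\lambda=\Psi(u)/A$. Therefore

$$
\nabla_1f=\min\{x_{(1)}/2,\sqrt n\lambda\},\qquad\nabla_if=\min\{x_{(i)}/2,\lambda\}+\frac nAx_{(i)}\quad(i\geqslant2),
$$

and $\Psi(x)/(2A)\leqslant\lambda\leqslant\Psi(x)/A$. An update multiplies a coordinate by a number in $[1/3,1]$. Hence the iterates stay positive and nonincreasing, and $\lambda\leqslant\bar\lambda:=4N/A<1$ throughout.

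Let $S_1$ contain coordinate 1, and put

$$
P=\sum_{i\in S_1\setminus\{1\}}x_{(i)},\qquad W=\sum_{i\notin S_1}x_{(i)}.
$$

Among the coordinates $i\geqslant2$ of a block, only a largest one can be selected. The terms of $P$ therefore stay within a factor 3 of each other. As $m>n$, their partial derivatives are at most $\lambda+3P/A\leqslant7\lambda<\sqrt n\lambda$.

It follows that $P$ changes only when $x_{(1)}<2\sqrt n\lambda$. In that case $A\lambda\leqslant P+W$, so

$$
\text{a visit to }S_1\text{ decreases }P\text{ by at most }\gamma(4P+W)/A.\tag{3}
$$

We first show that the other blocks finish before $P$ moves. Let $\Lambda_b(k)=\sum_{j<k,\,b_j=b}\gamma\lambda_j$, and let $\sigma$ be the first $k$ with $\Lambda_1(k)\geqslant2m$. By induction, before time $\sigma$ we have $x_{(1)}=\sqrt n(3m-\Lambda_1)>2\sqrt n\lambda$. Thus $P_\sigma=m-1$. Moreover $\lambda\geqslant(m-1)/(2A)$ until then, so $\mathbb E\sigma<\infty$.

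For $b\neq1$, the difference $\Lambda_1-\Lambda_b$ is a martingale, and

$$
\mathbb E\big(\Lambda_1(\sigma)-\Lambda_b(\sigma)\big)^2=2\,\mathbb E\sum_{j<\sigma,\,b_j=1}(\gamma\lambda_j)^2\leqslant6m\bar\lambda.
$$

Suppose that $S_b$ has a coordinate above $2\bar\lambda$ at time $\sigma$. Each earlier visit $j$ then removed at least $\gamma\lambda_j$ from that block, so $\Lambda_b(\sigma)\leqslant m$. By Chebyshev's inequality this has probability at most $6\bar\lambda/m$. Consequently,

$$
\mathbb EW_\sigma\leqslant2N\bar\lambda+6n\bar\lambda\leqslant12N^2/A\leqslant m/32.
$$

Thus $D:=P-8W$ satisfies $\mathbb ED_\sigma\geqslant m/2$.

Next we bound the decay of $D$. Some coordinate outside $S_1$ is at least $W/N$. A visit to its block decreases $W$ by at least $\gamma\min\{W/(2N),(P+W)/(2A)\}$. Together with (3), this gives

$$
\mathbb E[D_{k+1}-D_k\mid\text{past}]\geqslant\frac\gamma{nA}\Big(-4P-W+\min\{4AW/N,\,4(P+W)\}\Big).
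$$

When $D_k\geqslant0$, the bracket is at least $-4D_k$ for either value of the minimum. Hence $\mathbb E[(D_{k+1})_+\mid\text{past}]\geqslant(1-\frac{4\gamma}{nA})(D_k)_+$ in all cases. Since $P$ is nonincreasing,

$$
\mathbb EP_k\geqslant\mathbb EP_{\sigma+k}\geqslant\mathbb E(D_{\sigma+k})_+\geqslant\frac m2\left(1-\frac{4\gamma}{nA}\right)^k.
$$

The theorem follows from $\mathbb Ef(x_k)\geqslant(\mathbb EP_k)^2/(4A)$ and $\Delta\leqslant9N^2/A$. □

### Definitions and lemmas for Theorem 2

We construct a nonsmooth function on which a continuous version of (1) is slow, and then smooth it. Throughout, $n$ is large and $s=n^2$. The constants in $O(\cdot)$ are absolute, except that $O(\theta)$ may depend on every parameter other than $\theta$.

**Definition 1.**

1. *Given a partition and a convex $F:\mathbb R^N\to\mathbb R$, the moves of block $b$ at $y$ are*
$$
\mathcal M_b(y)=\{-g_ie_i:\ g\in\partial F(y),\ i\in\arg\max_{l\in S_b}|g_l|\}.
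$$
*A flow of $F$ is a Lipschitz path $y(\tau)$ on an interval $[0,\bar\tau]$, starting at $y^0=-(9/m)\mathbf 1$, whose velocity in each block $b$ lies in $\operatorname{conv}\mathcal M_b(y(\tau))$ for almost every $\tau$.*

2. *A gadget is a pair $(X,Z)$ of disjoint subsets of $\{1,\dots,N-1\}$, where $|X|=n$, $|Z|=s$, and $Z$ is ordered. It is good for a partition if $X$ meets every block and $Z$ lies in one block.*

We use two standard facts. The subdifferential of a finite maximum is the convex hull of the subdifferentials of its active pieces. Along a Lipschitz path, a convex function has derivative $\langle g,\dot y\rangle$ for every subgradient $g$, at almost every time.

The first lemma is a random construction in the spirit of [14].

**Lemma 1.** *For some $m\geqslant n^6$ there are gadgets $(X_j,Z_j)$, $j=1,\dots,M$, such that every partition has a good gadget and any two gadgets share at most two coordinates.*

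*Proof.* Draw the gadgets independently and uniformly. For large $m$, each successive coordinate of a gadget falls in a prescribed block with probability at least $1/(2n)$. A gadget is therefore good for a given partition with probability at least $\pi=(2n)^{-(n+s)}$.

Take $M=\lceil(N\ln n+1)/\pi\rceil$. The probability that some partition has no good gadget is at most $n^N\mathrm e^{-\pi M}\leqslant1/\mathrm e$. Two gadgets share three coordinates with probability $O((n+s)^6/N^3)$. For fixed $n$, the sum over all pairs tends to zero as $m\to\infty$. □

The next lemma gives one convex function whose flow finds a good gadget, whatever the partition.

**Lemma 2.** *There is a convex piecewise affine $F_0$ with $F_0(0)<0$ and the following properties.*

*(i) If $\|y\|_\infty\leqslant10$ and $\sum_iy_i\geqslant-8n$, then $F_0(y)=-\sum_iy_i+O(1)$, and all entries of all subgradients lie in $[-1.01,-0.99]$.*

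*(ii) Fix any partition, and let $j$ be the largest index of a good gadget. For $\tau\leqslant5$, every flow of $F_0$ is nondecreasing and raises the coordinates outside $X_j$ by at most $2/m$ in total. Moreover, $y_i(\tau)=\tau+O(1/m)$ for $i\in X_j$, and $F_0(y(\tau))=n(9-\tau)+O(1)$.*

*Proof.* Put $v=y-y^0$, $v(S)=\sum_{i\in S}v_i$ and $\sigma=\sum_iv_i$. Let $\tau_j=(100n)^{j-M}/(4nm)$.

Divide the half-line $\sigma\geqslant0$ into consecutive *slots*. There are three slots of length $n\tau_j$ for each $j=1,\dots,M$, followed by one unbounded slot. The bounded slots have total length at most $1/m$. Those preceding gadget $j$ have total length at most $\tau_j/30$.

Choose a convex function of $\sigma$ that vanishes at $0$ and equals an affine function $\phi_l$ on slot $l$, with slopes increasing strictly from $-2$ to $-1$. Set

$$
F_0(y)=9n+\max_l\{\phi_l(\sigma)+\theta h_l(v)\}.
$$

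With $\chi_j=v(X_j)-v(Z_j)-(n-\frac32)\tau_j$, the functions $h_l$ for the three slots of gadget $j$ are

$$
\begin{aligned}
h_{j,1}&=-v(X_j)+v(Z_j)+v_N,\\
h_{j,2}&=v(X_j)-v(Z_j)+v_N,\\
h_{j,3}&=(10\chi_j-2v_N)_++v_N+11\,v(X_j\cup Z_j).
\end{aligned}
$$

For the last slot we take

$$
h_{\rm last}=\max_j\left\{\frac{20n}{\tau_1^2}(2\tau_jv_N-\tau_j^2)-v(X_j)\right\}.
$$

All these functions are convex. We choose $\theta>0$ last, sufficiently small. Then (i) holds. Also $F_0(0)<0$, because $y=0$ gives $\sigma=9n$ and $\max_l\phi_l(9n)<-9n$.

For small $\theta$, all subgradient entries are negative, so flows are nondecreasing. Consider the region $v\geqslant0$, $\sigma\leqslant9n$. In slot $l$ only piece $l$ is active, except within $O(\theta)$ of the endpoints. There all blocks move at the same speed up to $O(\theta)$, and each raises coordinates on which a subgradient of $h_l$ is smallest. Thus, in a slot of gadget $j$, each block adds $\tau_j+O(\theta)$ to such coordinates and $O(\theta)$ to the others. Note that every block has coordinates outside $X_j\cup Z_j\cup\{N\}$, on which $h_{j,1},h_{j,2},h_{j,3}$ have slope zero.

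Up to $O(\theta)$, the first slot raises $v(X_j)$ by $\tau_j$ times the number of blocks meeting $X_j$. The second does the same for $Z_j$. The difference of these two numbers of blocks is $n-1$ for a good gadget and at most $n-2$ otherwise. Hence $\chi_j\geqslant0.4\tau_j$ in the first case, and $\chi_j\leqslant-0.4\tau_j$ in the second.

These inequalities persist through the third slot, because $h_{j,3}$ has slope at least $1$ on $X_j\cup Z_j$. Also $0\leqslant v_N\leqslant1.1\tau_j$ during that slot. So the slope of $h_{j,3}$ in $v_N$ is $-1$ for a good gadget and $+1$ otherwise. Accordingly, $v_N$ gains $\tau_j+O(\theta)$ or $O(\theta)$.

At the start of the last slot we therefore have $|v_N-\tau_j|<0.1\tau_j$, where $j$ is the last good index. Every other $\tau_{j'}$ is at distance at least $0.8\tau_j$ from $v_N$. Since $2\tau_{j'}v_N-\tau_{j'}^2=v_N^2-(v_N-\tau_{j'})^2$, index $j$ leads in the first term of $h_{\rm last}$ by more than $12n$. It is therefore the unique maximizer while $\sigma\leqslant9n$. Each block then raises only its coordinate in $X_j$, at speed $1+\theta$. This proves (ii). □

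**Definition 2.** *Let $a=\sqrt n/8$ and $\rho=2/\sqrt n$. For $n<t\leqslant s$ and $z\in\mathbb R^s$, set*

$$
a_t=\frac{an(n-2)}{(t-2)(t-3)},\qquad q_t=\frac{an(n-2)}{(t-1)(t-3)},
$$

$$
\ell_t(z)=q_t\sum_{i<t}z_i-a_tz_t-q_t\sum_{i>t}z_i,\qquad\Phi=\max_t\ell_t.
$$

*For gadget $j$, let $z$ be the restriction of $y$ to $Z_j$, let $B_j=\sum_{i\notin Z_j}(y_i)_-$, and set*

$$
U_j=\frac{B_j}2-a\sum_{i\leqslant n}\min\{z_i,\rho\},\qquad W_j=\frac{B_j}4+\Phi(z),
$$

$$
F_j=\frac18\sum_{i\in X_j}(y_i)_++\max\{U_j,W_j\}.
$$

*Finally, with a large absolute constant $C_0$, let*

$$
F=\max\left\{F_0,F_1,\dots,F_M,\ \frac{\nu^2}{2C_0n}\right\}.
$$

The function $F$ is convex and nonnegative, satisfies $F(0)=0$, and does not depend on the partition.

**Lemma 3.** *We have $F(y^0)\leqslant10n$. For every partition, every flow of $F$ satisfies*

$$
F(y(\tau))\geqslant\frac n{20(1+\tau)^{1/3}}\qquad\text{for }\tau\leqslant n.\tag{4}
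$$

*Proof.* Let $j$ be the last good index. We describe the flows of $F'=\max\{F_0,F_j\}$, and then check that all other pieces of $F$ stay strictly below $F'$ along them. By continuity there is then no first time at which another piece becomes active. So every flow of $F$ on $[0,n]$ is a flow of $F'$.

Call the block containing $Z_j$ *special* and the others *ordinary*. The *record* of a block is its coordinate in $X_j$. Its *deficit* is the sum of the negative parts of its coordinates.

*Phase 1: the records rise.* While $F_0>F_j$, Lemma 2 gives

$$
F_0=n(9-\tau)+O(1),\qquad F_j=n(\tau/8+9/2)+O(1),\qquad U_j>W_j.
$$

The two functions meet at time $4+O(1/n)$. The records then equal $4+O(1/n)$, the deficits equal $9+O(1/m)$, and all coordinates outside $X_j$ lie in $[-9/m,0)$.

*Phase 2: the coordinates $z_1,\dots,z_n$ rise.* Suppose that $U_j>W_j$ and that all ordinary deficits are positive. In an ordinary block, any subgradient of $F'$ is at most $-1/2$ on negative coordinates and at most $1/8$ everywhere. The block therefore moves upward at speed at least $1/2$.

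By Lemma 2(i), each ordinary block contributes at least $0.49/2$ to the derivative of $F_j-F_0$. The special block contributes at least $-a(a+2)=-n/64-O(\sqrt n)$. Hence $F_j-F_0$ increases strictly, and $F_0$ is inactive after the meeting time.

Each ordinary deficit now falls at rate $1/2$, and the records stay fixed. No other ordinary coordinate can rise above zero, where its slope vanishes. The special block raises only $z_1,\dots,z_n$, at total rate $a$, and none of them can rise above $\rho$.

Here $\Phi=a\sum_{i\leqslant n}z_i+O(1)$, because $q_t\leqslant q_{n+1}=a$. After time $u$ in this phase,

$$
W_j-U_j=-\frac n4\left(9-\frac u2\right)+2a^2u+O(1).
$$

This first vanishes at $u=14.4+O(1/n)$, which ends the phase. The ordinary deficits are then $1.8+o(1)>0$, and $\sum_{i\leqslant n}z_i=(1.8+o(1))\sqrt n<n\rho$. So the description above holds throughout the phase.

*Phase 3: the ordinary blocks finish.* We follow the flow while $F_0$ remains inactive, and verify below that it does.

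While all ordinary deficits are positive, each falls at rate at least $1/4$. Together they contribute at least $(n-1)/16$ to the derivative of $W_j-U_j$. The special block contributes at least $-2a_{n+1}^2=-(1+o(1))n/32$. So $W_j>U_j$ during this period.

With $W_j$ active, each ordinary block removes its deficit at rate $1/4$. It then lowers its record to zero at rate $1/8$ and stays at zero. This is complete by time $60$. In the special block, coordinates outside $Z_j$ move only toward zero.

We show next that $z_1,\dots,z_n$ stay fixed and that $\Phi>0$. The ordinary deficits agree up to $O(1/m)$, so $B_j=O(1)$ once the first of them vanishes. From then on $U_j<0<W_j$, and $U_j$ is never active again.

*The motion of $z$ in Phase 3.* We have $a_t>q_t>a_{t+1}$ and $(t-1)(q_t-q_{t+1})=a_t+q_{t+1}$. Writing $\bar z_t$ for the mean of $z_1,\dots,z_{t-1}$, we obtain

$$
\begin{aligned}
D_t:=\ell_{t+1}-\ell_t={}&(a_t+q_{t+1})(z_t-\bar z_t)+(q_t-a_{t+1})z_{t+1}\\
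&+(q_t-q_{t+1})\sum_{i>t+1}z_i.
\end{aligned}\tag{5}
$$

Initially all $D_t$ are negative, so only $\ell_{n+1}$ is active. When only $\ell_t$ is active, the only coordinate of $z$ that can move is $z_t$, upward at speed at most $a_t$. This increases $D_r$ for $r\leqslant t$ and decreases it for $r>t$. The next change of active pieces therefore occurs at $D_t=0$.

In any convex combination of $\nabla\ell_t$ and $\nabla\ell_{t+1}$, every entry of largest modulus is negative and has index $t$ or $t+1$. Raising either coordinate makes $D_t$ positive, after which only $\ell_{t+1}$ is active. Thus $z$ moves in *stages* $t=n+1,n+2,\dots$. Stage $t$ raises $z_t$ until $D_t=0$, and $z_t$ stays fixed afterward.

At the end of stage $t$, all later coordinates still lie in $[-9/m,0)$. So (5) gives $0\leqslant z_t-\bar z_t\leqslant9s/m$. We have $\bar z_{n+1}=(1.8+o(1))/\sqrt n$ and $m\geqslant n^6$. By induction, all these means and all completed values $z_t$ lie in $[\rho/2,\rho]$.

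Stage $t$ therefore lasts at least $\rho/(2a_t)\geqslant4t^2/n^3$. Summing over completed stages, the stage $t$ at time $\tau\leqslant n$ satisfies

$$
t\leqslant2n(1+\tau)^{1/3}<s.\tag{6}
$$

During that stage,

$$
\Phi\geqslant\ell_{t+1}\geqslant q_{t+1}\sum_{i\leqslant t}z_i\geqslant q_{t+1}\frac{t-2}{\sqrt n}=\frac{n(n-2)}{8t}\geqslant\frac n{20(1+\tau)^{1/3}}.\tag{7}
$$

In Phase 3 every ordinary block has nonnegative coordinate sum. Hence $F_0\leqslant O(1)$ by Lemma 2(i), and $F_0$ stays inactive. In Phases 1 and 2 we have $F'\geqslant n/4$. Thus $F'$ satisfies (4).

*The other gadgets are inactive.* All coordinates stay in $[-9/m,5]$, and only those of gadget $j$ become positive. By Lemma 1, any gadget $j'\ne j$ has at most two positive coordinates. Therefore

$$
F_{j'}\leqslant B_j/2+O(\sqrt n).
$$

On the other hand, $F'-B_j/2$ is at least $n/2-O(1)$ in Phase 1, and at least $n/2-0.225n-O(1)$ in Phase 2. In Phase 3 each ordinary record is at least twice the deficit of its block. So $F'-B_j/2\geqslant\Phi-O(1)=\Omega(n^{2/3})$ by (7). In every phase, $F_{j'}<F'$.

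*The quadratic piece is inactive.* By (6), and directly in Phases 1 and 2, we have $\nu(z)^2=O(n(1+\tau)^{2/3})$. The remaining coordinates have $\ell_1$ norm $O(1)$ in each block. Their squared $\nu$-norm is thus $O(n^2)$ before time $60$ and $O(n)$ afterward. For $\tau\leqslant n$ this gives

$$
\nu(y(\tau))^2=O\big(n^2(1+\tau)^{-1/3}\big).
$$

Hence $\nu^2/(2C_0n)<F'$ for a large enough absolute $C_0$. Finally, $F(y^0)=F_0(y^0)\leqslant10n$. □

### Proof to Theorem 2

*Proof.* Define $A$ by $K=C_0nA+N+n$, and let

$$
f(x)=\min_u\left\{\tfrac12\|x-u\|^2+AF(u/A)\right\},\qquad x_0=Ay^0.
$$

This function is convex with a 1-Lipschitz gradient, and $f^*=f(0)=0$. Since $\nu(x)^2\leqslant(N+n)\|x\|^2$,

$$
f(x)\geqslant\min_u\left\{\frac{\nu(x-u)^2}{2(N+n)}+\frac{\nu(u)^2}{2C_0nA}\right\}\geqslant\frac{\nu(x)^2}{2K}.
$$

So (2) holds. Lemma 3 gives $\Delta\leqslant10nA$.

We pass from flows to iterates by a standard compactness argument (compare [15]). Let $\tau_k=\gamma k/(nA)$. Interpolate the points $x_k/A$ linearly at the times $\tau_k$ to obtain a path $y^A$ on $[0,n]$.

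The minimizer $u=u(x)$ satisfies $\|u\|\leqslant\|x\|$ and $\nabla f(x)=x-u\in\partial F(u/A)$. Subgradients of $F$ grow at most linearly, and $\|\hat x_k\|$ is at most $\|x_0\|$ plus the length of the path so far. Gronwall's inequality therefore bounds all gradients on this horizon by a constant $C_F$ depending only on $F$. Hence the paths $y^A$ are uniformly Lipschitz. Also, $u(\hat x_k)/A$ and $u(x_k)/A$ lie within $(T+1)C_F/A$ of $x_k/A$.

Let $\mathcal E$ be the event that, for every block and every $k$ on the horizon, $\gamma/A$ times its number of visits before $k$ differs from $\tau_k$ by at most $A^{-1/4}$. By Kolmogorov's inequality, $\Pr(\mathcal E)\to1$ as $A\to\infty$, uniformly in $\gamma\leqslant1$. We claim that for large $A$, every run in $\mathcal E$ satisfies

$$
f(x_k)\geqslant\frac{nA}{40(1+\tau_k)^{1/3}}\qquad\text{whenever }\tau_k\leqslant n.\tag{8}
$$

Otherwise there is a sequence of violating runs with $A\to\infty$. Passing to a subsequence, we may assume that they use the same partition and that $y^A$ converges uniformly to a Lipschitz path $y$.

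The maps $\mathcal M_b$ are locally bounded and have closed graphs. Fix $\tau<n$ and $\zeta>0$. For small $\delta$ and then large $A$, each update of block $b$ during $[\tau,\tau+\delta]$ changes $y^A$ by $\gamma/A$ times a vector within $\zeta$ of $\mathcal M_b(y(\tau))$. There are $(\delta+o(1))A/\gamma$ such updates. So the difference quotient of $y$ in block $b$ lies within $\zeta$ of $\operatorname{conv}\mathcal M_b(y(\tau))$. It follows that $y$ is a flow of $F$.

Since $f(x_k)/A\geqslant F(u(x_k)/A)$, the assumed violations of (8) contradict Lemma 3. This proves the claim.

For large $K$ we have $\tau_k\leqslant2C_0\gamma k/K$. The theorem now follows from (8) and $\Delta\leqslant10nA$. □

### Proof to Theorem 3

*Proof.* We use the dual pair of norms

$$
\|x\|_S^2=\sum_b\|x_{S_b}\|_1^2,\qquad\|g\|_*^2=\sum_b\|g_{S_b}\|_\infty^2.
$$

Let $h=\gamma/n$ and $\omega=\gamma TL_{\rm res}/\sqrt n$. The hypothesis gives $\gamma\leqslant1/2$ and $\omega\leqslant1/12$. Comparing (2) with smoothness along one coordinate gives $K\geqslant n$.

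Put

$$
G_k^2=\mathbb E\|\nabla f(\hat x_k)\|_*^2,\qquad\bar G_k^2=\frac1T\sum_{l=1}^TG_{k-l}^2,\qquad H_k^2=(1+\omega)(G_k^2+\omega\bar G_k^2).
$$

Terms with negative index are zero, and $\bar G_k=0$ if $T=0$. Expectations include the partition when it is random.

We have $\mathbb E\|x_{k+1}-x_k\|^2=\gamma hG_k^2$. The delay assumption then gives $\mathbb E\|\nabla f(x_k)-\nabla f(\hat x_k)\|_*^2\leqslant\omega^2\bar G_k^2$. In particular,

$$
\mathbb E\|\nabla f(x_k)\|_*^2\leqslant(G_k+\omega\bar G_k)^2\leqslant H_k^2.\tag{9}
$$

Coordinate smoothness and the Cauchy–Schwarz inequality yield

$$
\mathbb Ef(x_{k+1})\leqslant\mathbb Ef(x_k)-h(1-\gamma/2)G_k^2+\frac{h\omega}2(G_k^2+\bar G_k^2).
$$

As in [16], we absorb the delay into a weighted sum of past steps. Define

$$
E_k=\frac{3h\omega}2\sum_{l=1}^T\frac{T-l+1}TG_{k-l}^2,\qquad V_k=\mathbb Ef(x_k)-f^*+E_k.
$$

Then $V_0=\Delta$ and $E_{k+1}-E_k=\frac32h\omega(G_k^2-\bar G_k^2)$. Since $(1-\gamma/2-2\omega)/(1+\omega)\geqslant1-\eta$, we obtain

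$$
V_{k+1}\leqslant V_k-(1-\eta)hH_k^2,\qquad E_k\leqslant\tfrac32hTH_k^2\leqslant H_k^2/8.\tag{10}
$$

For (a), the inequality $f-f^*\leqslant2K\|\nabla f\|_\infty^2$, together with (9) and (10), gives $V_k\leqslant3KH_k^2$. Substituting this in (10) proves the claim.

For (b), two distinct coordinates share a block with probability at most $1/n$. Hence

$$
\mathbb E\|x_0-x^*\|_S^2\leqslant\nu(x_0-x^*)^2/n\leqslant2K\Delta/n.
$$

Let $d_k\in\mathbb R^n$ list the total lengths of the steps taken in each block before iteration $k$. Then $\|x_k-x_0\|_S\leqslant\|d_k\|$. The conditional mean of $d_{j+1}-d_j$ has norm $h\|\nabla f(\hat x_j)\|_*$. By (10), the martingale part of $d_k$ has second moment at most $\gamma\sum_jhG_j^2\leqslant2\Delta/3$. Minkowski's inequality gives

$$
\big(\mathbb E\|x_k-x^*\|_S^2\big)^{1/2}\leqslant\sqrt{2K\Delta/n}+\sqrt{2\Delta/3}+h\sum_{j<k}H_j.
$$

Also $E_k\leqslant\min\{\Delta,H_k^2/8\}\leqslant H_k\sqrt{\Delta/8}$. Using convexity, (9) and $K\geqslant n$, we conclude that

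$$
V_k\leqslant H_kR_k,\qquad R_k:=3\sqrt{K\Delta/n}+h\sum_{j<k}H_j.\tag{11}
$$

We may assume that the $V_k$ are positive. With $\xi=hH_k/R_k$, (10) and (11) give $V_{k+1}\leqslant(1-(1-\eta)\xi)V_k$ and $R_{k+1}=(1+\xi)R_k$. Thus $V_kR_k^{1-\eta}$ is nonincreasing, as in [11].

Writing $v_k=V_k/\Delta$, we get $R_k\leqslant R_0v_k^{-1/(1-\eta)}$. Applying (10) and (11) again,

$$
v_{k+1}\leqslant v_k-\frac{(1-\eta)\gamma}{9K}v_k^{1+p}.
$$

By convexity of $v\mapsto v^{-p}$, each iteration increases $v_k^{-p}$ by at least $p(1-\eta)\gamma/(9K)\geqslant\gamma/(4K)$. This proves (b). □

### Proof to Corollaries 1 and 2

*Proof.* Theorem 2 bounds the expected relative error below by $\frac c2(1+k/K)^{-1/3}$ for all $k\leqslant cnK$. This gives the lower bound in Corollary 1. For $\varepsilon\leqslant n^{-4}$, Theorem 1 with $m=n+1$ improves it to $\Omega(nK\log(1/\varepsilon))$.

Theorem 3(a) with $\gamma=1/2$ gives the upper bound $O(nK\log(1/\varepsilon))$. In Theorem 3(b), take $\gamma=1/(2\ln(1/\varepsilon))$. Then $p\leqslant3+4\gamma/3$, so $\varepsilon^{-p}\leqslant2\varepsilon^{-3}$. Thus $O(K\varepsilon^{-3}\log(1/\varepsilon))$ updates suffice on average over partitions, and hence for some partition.

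For Corollary 2, apply Theorem 3(b) conditionally on the start of each period. Since $p\leqslant11/3$, the expected error is multiplied by at most $13^{-3/11}<1/2$. □
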